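# Nothing Needs to Be Fixed: An Exponential Barrier for Approximate EFX with Three Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous (2026) showed that ε-EFX can cost $\Omega(m^2)$ noisy observations on instances where EF1 costs none. That barrier needs a fixed initial allocation and a budget, and two agents without them reach ε-EFX from $\widetilde O(m/\varepsilon^3)$ observations. We show that a third agent can replace both restrictions, and that the cost is far above quadratic. In ordinary fair division with three submodular agents, ε-EFX has sample complexity $2^{(1-\Theta(\varepsilon\log(1/\varepsilon)))m}$ for every small constant ε. The lower bound holds even with exact answers. With coverage valuations and Bernoulli observations, the cost is at least $m^{\log_2(1/\varepsilon)-O(1)}$. Every hard instance has an envy-free allocation, and a single allocation is EF1 on all of them. Both bounds also hold in the original two-agent setting. There, at $\varepsilon=1/128$, they give $\Omega(m^6)$ for coverage valuations and $\Omega(2^{0.72m})$ for submodular ones.

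## 1 Introduction

An allocation of indivisible goods is *envy-free* (EF) if every agent likes their own bundle at least as much as any other. Its two standard relaxations let the envious agent disregard one good of the other bundle. Under EF1, one suitable good must remove the envy (Lipton et al., 2004; Budish, 2011). Under EFX, each good must (Caragiannis et al., 2019). With $n$ agents and $m$ goods, EF1 takes $O(nm)$ value queries (Oh et al., 2021). Exact EFX takes exponentially many, already for two submodular agents (Plaut & Roughgarden, 2020).

Noise changes the question, because values can then only be estimated. Li et al. (2026) study envy-freeness for two additive agents under Gaussian noise. The work we build on, Anonymous (2026), allows an additive tolerance ε in each comparison. Its main theorem gives two agents with coverage valuations, two immovable items and a budget of $m/2$ pool goods, for whom ε-EFX needs more than $m^2/32$ observations when $\varepsilon\le1/128$.

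The same paper shows that two agents with nothing fixed need only $\widetilde O(m/\varepsilon^3)$ observations. Thus the bound of Plaut and Roughgarden does not survive a tolerance. The paper asks whether other coverage instances exceed $m^2$ (its Open Problem G.4). It also asks whether any superlinear barrier exists in ordinary fair division with three or more agents, on instances that have an EFX allocation (part of its Open Problem G.5). We answer both questions affirmatively.

**The approach.** Akrami et al. (2026) and Mackenzie & Suzuki (2026) found instances with three agents and eight goods that have no EFX allocation. We alter such an instance so that essentially one division of the eight goods can be rescued by adding pool goods. In that division one agent needs pool goods, and another objects if she receives more than about half of them. The fairness constraints themselves therefore impose a fixed allocation and a budget.

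**Contributions.**

1. **A barrier with nothing fixed.** We embed the budgeted problem into ordinary fair division with three agents. The embedding preserves coverage, submodularity and the existence of an envy-free allocation (§3.1). Three is the least number of agents for which such a barrier is possible.
2. **An exponential bound, with the right exponent.** For submodular valuations, ε-EFX costs $2^{(1-\Theta(\varepsilon\log(1/\varepsilon)))m}$ observations (Thm. 3.1 and Prop. 3.7).
3. **Every polynomial degree for coverage.** For coverage valuations, the degree of the barrier grows without bound as ε decreases (Thm. 3.1). An exponential bound is impossible for that class (Prop. 3.8).

## 2 The Model

**Allocations.** We use the model of Anonymous (2026). A set $P$ of items is already assigned and cannot be moved. An *extension* hands out at most $k$ goods from a pool $R$. This is *Envy Elimination by Adding Goods* (EEAG). In the *standard setting*, nothing is assigned in advance and all goods must be allocated. Valuations are monotone, take values in $[0,1]$, and vanish on $\emptyset$.

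**Three notions.** Bundles $(Y_i)$ are *ε-EFX* if $v_i(Y_i)\ge v_i(Y_j\setminus\{g\})-\varepsilon$ for all $i,j$ and all $g\in Y_j$. They are *ε-EF1* if this holds for some $g$ in each nonempty $Y_j$. They are *ε-EF* if it holds with nothing removed. We omit ε when it is zero.

**Valuations.** A valuation is *submodular* if the marginal value of a good never increases as the bundle grows. It is *coverage* if each good covers a subset of a universe with nonnegative weights, and a bundle is worth the total weight covered. Both classes are closed under nonnegative combinations.

**Observations.** An observation of $(i,Y)$ returns an independent $[0,1]$-valued sample with mean $v_i(Y)$. It is *Bernoulli* if it lies in $\{0,1\}$, and *exact* if it is deterministic. Algorithms may be randomized and adaptive, and their computation is unrestricted. We write $H$ for binary entropy and $z_+=\max(z,0)$.

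## 3 An Exponential Barrier for EFX and EF

**Theorem 3.1 (Exponential Barrier).** *Let $0<\varepsilon\le1/128$, let $m\ge3/\varepsilon$ be even, and put $t=\lfloor\log_2(1/\varepsilon)\rfloor-1$. Consider either of the following settings.*

- **(S)** *The standard setting with three agents, $m+8$ goods, and tolerance $\varepsilon'=\varepsilon/50$.*
- **(F)** *EEAG with two agents, two initial items, $m$ pool goods, budget $m/2$, and tolerance $\varepsilon'=\varepsilon$.*

*In each setting there are two families of instances such that every instance has an exactly envy-free solution, and one fixed solution is exactly EF1 on all of them. An algorithm that outputs an ε′-EFX solution with probability at least $2/3$ on every instance of a family needs at least*

1. *$2^{(1-H(6\varepsilon))m}/(2m)$ observations on the first family, which has submodular valuations, even if observations are exact;*
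2. *$\frac16(m/t)^t$ observations on the second family, which has coverage valuations and Bernoulli observations.*

*The same bounds hold for ε′-EF.*

Setting (F) with part 2 has the parameters of the earlier quadratic barrier, and $t\ge6$ throughout the range of ε. Setting (S) has neither a fixed allocation nor a budget.

**The hard families.** Put $k=m/2$ and $\eta=4\varepsilon/3$. Each family hides a set $\Theta\subseteq R$ of size $k$ in a *pool valuation* $f_\Theta:2^R\to[0,1]$ with $f_\Theta(\Theta)=1$. Call $S\subseteq R$ an *η-solution* if

$$|S|\le(\tfrac12+\eta)m\qquad\text{and}\qquad f_\Theta(S)\ge1-\eta .$$

For the first family, let $d=4\eta m$, $s=|S|$ and $\Delta=|S\triangle\Theta|$, and define

$$f_\Theta(S)=1-\frac{(k+d-s)_+^2-(k-d-s)_+^2-(d-\Delta)_+^2}{4dk}.\tag{1}$$

Away from $\Theta$, this depends only on $|S|$. Hiding a set in this way goes back to Nemhauser & Wolsey (1978); see also Feige et al. (2011). We confine the curvature to sizes within $d$ of $k$, which makes the hidden gain linear in $d/m$.

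**Lemma 3.2 (Submodular Pool).** *The function (1) is a submodular valuation with $f_\Theta(\Theta)=1$. Finding an η-solution with probability $2/3$ for every $\Theta$ takes at least $2^{(1-H(6\varepsilon))m}/(2m)$ exact queries.*

For the second family, the universe consists of the tuples in $R^t$ with an odd number of entries in $\Theta$. Each has weight $2m^{-t}$, and a good covers the tuples in which it occurs. Planted parities of this kind underlie the statistical query bounds of Feldman (2012) and Feldman et al. (2018).

**Lemma 3.3 (Coverage Pool).** *This coverage valuation has $f_\Theta(\Theta)=f_\Theta(R)=1$. If a query $S$ returns a Bernoulli sample of mean $\frac34f_\Theta(S)$, then finding an η-solution with probability $2/3$ for every $\Theta$ takes at least $\frac16(m/t)^t$ queries.*

Both lemmas are proved in Appx. A. It remains to make every approximately EFX allocation reveal an η-solution.

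### 3.1 Three Agents Without a Fixed Allocation

**The core.** The agents are $a,b,c$. Besides the pool there are eight *core* goods,

$$G=\{A_1,A_2,B_1,B_2,C_1,C_2,x,y\}.$$

Their *types* are the letters $A,B,C$ and the symbols $x,y$. The *support* of a set of core goods is the set of types occurring in it. Agents $a,b,c$ own the letters $A,B,C$, respectively.

For agent $i$, write $T$ for her own letter and $U,V$ for the other two. Give twelve sets of types the following weights.

| Set of types | $TUVy$ | $TUxy$, $TVxy$ | $TUV$ | $TUx$, $TVx$ | $Uxy$, $Vxy$ | $TU$, $TV$ | $Ux$, $Vx$ |
|---|---|---|---|---|---|---|---|
| Weight of each | 1 | 1 | 3 | 8 | 18 | 13 | 5 |

The *deficit* $D_i(X)$ of $X\subseteq G$ is the total weight of the listed sets that contain the support of $X$. Smaller deficits are better, and $D_i(\emptyset)=94$.

The *rank* $\mathrm{rk}_i(X)$ is given by the first applicable row below. The last column follows by adding weights.

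| Rank | $X$ contains | $D_i(X)$ |
|---|---|---|
| 7 | $UVx$ | 0 |
| 6 | $Ty$ or $UVy$ | 3 for support $Ty$, otherwise 1 or 2 |
| 5 | $UV$ | 4 |
| 4 | $Tx$ | 18 for support $Tx$, otherwise 9 |
| 3 | $Uy$ or $Vy$ | 19 with $x$, 20 without |
| 2 | $TU$ or $TV$ | 26 |
| 1 | none of these | at least 32 |

These ranks are essentially those of Akrami et al. (2026), with $UVy$ promoted from 5 to 6. No allocation of $G$ is EFX for them (Lem. B.1).

**The valuations.** Single out the triple $Z=\{A_1,B_1,x\}$. For a bundle $Y$ with core part $X=Y\cap G$ and pool part $S=Y\cap R$, set

$$\begin{aligned}
h_a(Y)&=D_a(X)-5f_\Theta(S)\,\mathbf 1[X\text{ has only types }A,B,x],\\
h_b(Y)&=D_b(X),\\
h_c(Y)&=D_c(X)+\big(4-2|S|/m\big)\,\mathbf 1[X\subseteq Z],
\end{aligned}\qquad
v_i(Y)=\frac{h_i(\emptyset)-h_i(Y)}{100}.\tag{2}$$

The intended allocations are

$$Y_a=Z\cup S,\qquad Y_b=\{A_2,B_2,C_1\},\qquad Y_c=\{C_2,y\}\cup(R\setminus S).\tag{3}$$

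Their deficits are as follows.

| | $Y_a$ | $Y_b$ | $Y_c$ |
|---|---|---|---|
| $h_a$ | $9-5f_\Theta(S)$ | 4 | 20 |
| $h_b$ | 9 | 4 | 20 |
| $h_c$ | $4-2\lvert S\rvert/m$ | 4 | 3 |

Agent $a$ envies $b$ until $f_\Theta(S)=1$. Agent $c$ envies $a$ as soon as $|S|>m/2$. The next two lemmas, proved in Appx. B, show that the valuations have the required form and that redistributing the core offers no way around this conflict.

**Lemma 3.4 (Well-Formedness and Feasibility).** *The valuations (2) are submodular if $f_\Theta$ is, and coverage if $f_\Theta$ is. Allocation (3) is envy-free for $S=\Theta$, and EF1 for $S=\emptyset$.*

**Lemma 3.5 (Recovery).** *In every $(\varepsilon/50)$-EFX allocation, the core is divided as in (3), up to exchanging $C_1$ and $C_2$. Moreover, $Y_a\cap R$ is an η-solution.*

*Proof of Thm. 3.1.* We turn an algorithm for the allocation problem into one that finds an η-solution, using at most one pool query per observation. Lemmas 3.2 and 3.3 then give the bounds.

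In setting (S), use (2). Lem. 3.4 gives the EF and EF1 allocations, and Lem. 3.5 extracts an η-solution. Each bundle value is either known or equals $\alpha+f_\Theta(S)/20$ for a known $\alpha\in[0,0.85]$. An exact pool query therefore gives an exact observation. Given instead a Bernoulli sample $O$ of mean $\frac34f_\Theta(S)$, a coin of bias $\alpha+O/15$ is a Bernoulli observation with the correct mean.

In setting (F), follow the layout of Anonymous (2026). Agent 2 holds the initial items $g^*$ and $g^\circ$, values each at $\frac12$ additively, and values nothing else. Let $v_1(Y)=\frac34$ if $g^*\in Y$, and $v_1(Y)=\frac34f_\Theta(Y\cap R)$ otherwise. This preserves both valuation classes, by the observation at (6) in Appx. B.

Giving $\Theta$ to agent 1 is envy-free. The empty extension is EF1, since $g^*$ may be dropped. If an ε-EFX extension gives $S$ to agent 1, then $|S|\le m/2$, and dropping $g^\circ$ yields $\frac34f_\Theta(S)\ge\frac34-\varepsilon$. So $S$ is an η-solution. Each observation again costs at most one pool query.

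Finally, ε′-EF implies ε′-EFX by monotonicity. ∎

**Corollary 3.6 (More Agents).** *For every $n\ge3$, both lower bounds hold in the standard setting with $n$ agents, $m+n+5$ goods and tolerance $\varepsilon/150$, on instances that admit an exact EFX allocation.*

### 3.2 The Bound Is Tight for Submodular Valuations

Let $q$ be the total number of goods, including any initial items. The next two propositions apply to EEAG and to the standard setting, and are proved in Appx. C.

**Proposition 3.7 (Matching Upper Bound).** *Let $\varepsilon\in(0,1)$. Suppose that the valuations are submodular and an exact EFX solution exists. Then an ε-EFX solution can be found with probability $2/3$ from*

$$\mathrm{poly}(n,q,1/\varepsilon)\cdot2^{\left(1-\frac{\varepsilon}{32}\log_2\frac8\varepsilon\right)q}$$

*observations. The same holds with EF in place of EFX.*

Since $H(z)=\Theta(z\log(1/z))$ for small $z$, this matches Thm. 3.1. For a fixed small tolerance ε and large $m$, the sample complexity in both settings is $2^{(1-\Theta(\varepsilon\log(1/\varepsilon)))m}$, with absolute implied constants.

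### 3.3 Where the Barrier Stops

**Coverage cannot give an exponential bound.** This follows from the approximate inclusion–exclusion of Linial & Nisan (1990).

**Proposition 3.8 (Coverage Is Subexponential).** *For coverage valuations, the bound in Prop. 3.7 can be replaced by $\mathrm{poly}(n)\cdot q^{O(\sqrt q\log(2/\varepsilon))}$, for $q\ge2$.*

**The coverage bound is due to noise.** By (4) below, the exact value of a pair of pool goods reveals whether they lie on the same side of $\Theta$. So $m-1$ exact queries find the two sides, and one more identifies a side of value 1. This gives an envy-free solution.

**The tolerance must be small.** Multiplicative $(1-\varepsilon')$-EFX implies additive ε′-EFX, because values are at most 1. So the three-agent bounds also apply to the multiplicative factor $1-1/6400$. They cannot apply to the factor $1/2$, which is achievable in polynomial time (Chan et al., 2019).

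## 4 The Sample Complexity Landscape

The table lists the cost of ε-EFX for a fixed small ε, on instances that have an exact solution. Earlier bounds are from Anonymous (2026).

| Setting and class | Earlier | This paper |
|---|---|---|
| Standard, $n=2$, monotone | $\widetilde O(m/\varepsilon^3)$ | |
| Standard, fixed $n\ge3$, submodular | superlinear bound open | $2^{(1-\Theta(\varepsilon\log(1/\varepsilon)))m}$ |
| Standard, fixed $n\ge3$, coverage | superlinear bound open | $m^{\log_2(1/\varepsilon)-O(1)}$ to $2^{\widetilde O(\sqrt m)}$ |
| Setting (F), submodular | $\Omega(m^2)$ to $2^{O(m)}$ | $2^{(1-\Theta(\varepsilon\log(1/\varepsilon)))m}$ |
| Setting (F), coverage | $\Omega(m^2)$ to $2^{O(m)}$ | $\Omega(m^t)$, $t\ge6$, to $2^{\widetilde O(\sqrt m)}$ |

## 5 Conclusion

A tolerance makes EFX cheap for two agents who may divide everything. It does not do so for three. With submodular valuations, an algorithm must then do nearly as much work as examining every bundle, even when an envy-free allocation exists.

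Two limitations remain. Our three-agent tolerance is fifty times smaller than the two-agent one. For coverage valuations, we do not determine whether the cost is polynomial in $m$ for each fixed ε.

# Appendix

## A The Pool Valuations

In both proofs, $\Theta$ is a uniformly random $k$-subset of $R$. The algorithm makes at most $N$ queries and outputs a set.

### A.1 Proof of Lemma 3.2

*Well-formedness.* Write $s_1=|S\cap\Theta|$ and $s_2=|S\setminus\Theta|$, so that $s=s_1+s_2$ and $\Delta=k-s_1+s_2$. Formula (1) defines a continuously differentiable function $F(s_1,s_2)$ on $[0,k]^2$. Where $\Delta\ge d$,

$$\partial_1F=\partial_2F=\frac{\min\{2d,(k+d-s)_+\}}{2dk}.$$

Where $\Delta\le d$, we have $|s-k|\le d$ and $s_2\le d$, and

$$\partial_1F=\frac{d-s_2}{dk},\qquad\partial_2F=\frac{k-s_1}{dk}.$$

On each region, both derivatives are nonnegative and nonincreasing in both variables. By continuity the same holds on the whole square. Marginal values are integrals of these derivatives over unit steps, so $f_\Theta$ is monotone and submodular. Since $d\le k$, substitution gives $f_\Theta(\emptyset)=0$ and $f_\Theta(\Theta)=f_\Theta(R)=1$.

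*Solutions are close to $\Theta$.* Let $f_0$ be (1) without the term $(d-\Delta)_+^2$. It is a nondecreasing function of $|S|$ alone. Call $S$ *close* if $\Delta<d$. If $S$ is not close, then $f_\Theta(S)=f_0(S)$. If also $|S|\le k+\eta m$, then

$$1-f_\Theta(S)\ge\frac{(d-\eta m)^2}{4dk}=\frac98\eta>\eta .$$

Hence every η-solution is close.

*Counting.* Fix the algorithm's coins and run it on $f_0$. Its queries and output form at most $N+1$ sets that do not depend on $\Theta$. If none of them is close, the run on $f_\Theta$ is identical and fails.

A given set is close for at most $\sum_{i\le d}\binom mi\le2^{H(6\varepsilon)m}$ choices of $\Theta$, out of $\binom mk\ge2^m/(m+1)$. Therefore

$$N+1\ge\frac{2}{3(m+1)}\,2^{(1-H(6\varepsilon))m}.$$

The stated bound follows because $m\ge384$ and $H(6\varepsilon)<0.28$. ∎

### A.2 Proof of Lemma 3.3

*The values.* Exactly half of all tuples have an odd number of entries in $\Theta$, and $\Theta$ covers each of them. So $f_\Theta(\Theta)=f_\Theta(R)=1$.

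Let $\theta_g=-1$ for $g\in\Theta$ and $\theta_g=1$ otherwise. A tuple $(g_1,\dots,g_t)$ has weight $m^{-t}(1-\theta_{g_1}\cdots\theta_{g_t})$. Summing over the tuples that avoid a set $S$ of size $s$ gives

$$f_\Theta(S)=f_0(S)+\beta^t,\quad\text{where}\quad f_0(S)=1-\Big(1-\frac sm\Big)^t,\quad\beta=\frac1m\sum_{g\notin S}\theta_g=-\frac1m\sum_{g\in S}\theta_g.\tag{4}$$

The tuples whose first entry lies in $S$ have total weight $s/m$. Hence $f_\Theta(S)\ge s/m$.

*Per-observation divergence.* The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Thm. 4). A sum of $s$ independent uniform signs has $2j$-th moment at most $(2j-1)!!\,s^j\le(js)^j$. So for fixed $S$,

$$\mathbb E_\Theta\,\beta^{2j}\le(js)^j/m^{2j}.\tag{5}$$

Bernoulli laws with means $p$ and $p'$ have Kullback–Leibler divergence at most $(p-p')^2/(p'(1-p'))$. Take $p=\frac34f_0(S)$ and $p'=\frac34f_\Theta(S)$. For $s\ge1$, the divergence is at most

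$$\frac{\frac9{16}\beta^{2t}}{\frac{3s}{4m}\cdot\frac14}=\frac{3m}{s}\,\beta^{2t}.$$

By (5), its mean over $\Theta$ is at most $3(t/m)^t$. For $s=0$ the divergence is zero.

*Transcripts.* Let $\mathbb P$ be the joint law of $\Theta$, the coins and the transcript. Let $\mathbb Q$ be the corresponding law when answers are generated from $f_0$. Under $\mathbb Q$, the queries and the output are independent of $\Theta$. The chain rule therefore gives

$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le3N(t/m)^t.$$

*Conclusion.* Let $E$ be the event that the output is an η-solution for $f_\Theta$. We have $t\ge6$ and $\eta\le\frac23\,2^{-t}$, so $2t\eta\le\frac18$. On $E$, equation (4) gives

$$\beta^t\ge(\tfrac12-\eta)^t-\eta\ge2^{-t}\big(1-2t\eta-\tfrac23\big)\ge4^{-t}.$$

Thus $|\beta|\ge\frac14$ on $E$. By (5) with $j=1$ and Markov's inequality, $\mathbb Q(E)\le16/m\le\frac16$. Since $\mathbb P(E)\ge\frac23$, the total variation distance is at least $\frac12$. Pinsker's inequality gives $\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\frac12$, and so $N\ge\frac16(m/t)^t$. ∎

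## B The Three-Agent Construction

### B.1 Proof of Lemma 3.4

Let $M$ be a nonempty set of goods outside the pool, and let $\phi$ be a valuation on $R$. Define

$$u_{M,\phi}(Y)=\min\{1,\ |Y\cap M|+\phi(Y\cap R)\}.\tag{6}$$

If $\phi$ is submodular, so is $u_{M,\phi}$, as a truncation of a monotone submodular function. If $\phi$ is coverage, so is $u_{M,\phi}$: pad the universe covered by $R$ to total weight 1, and let each good of $M$ cover all of it.

In (2), each listed set of types with weight $w$ contributes $w\,u_{M,0}$ to $100v_i$, where $M$ consists of the core goods whose types lie outside that set. There are two modifications.

- For agent $a$, the set $ABx$ contributes $3u_{M,0}+5u_{M,f_\Theta}$ in place of $8u_{M,0}$.
- Agent $c$ has the additional term $2u_{G\setminus Z,0}+2u_{G\setminus Z,\phi}$ with $\phi(S)=|S|/m$.

The total weight is at most 98, so each $v_i$ is a valuation of the required class.

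For $S=\Theta$, the table after (3) shows that each agent's own bundle has the least deficit. For $S=\emptyset$, the only envy is that of $a$ toward $b$. Dropping $C_1$ raises the deficit of $Y_b$ for $a$ to $26>9$, which removes it. ∎

### B.2 The Ordinal Obstruction

The next lemma and its argument are due to Akrami et al. (2026, §3.1). We include the proof because our ranks differ on $UVy$.

**Lemma B.1.** *For every allocation $(X_a,X_b,X_c)$ of $G$, there are agents $i\ne j$ and a good $g\in X_j$ with $\mathrm{rk}_i(X_j\setminus\{g\})>\mathrm{rk}_i(X_i)$.*

*Proof.* Suppose not. Call a pair of goods *exposed* if it lies in a bundle of at least three goods. Every agent then ranks her own bundle at least as high as every exposed pair. Ranks are invariant under permuting the agents together with their letters.

*Every bundle has at least two goods.* Otherwise some agent has rank 1, and another holds at least four goods. Those goods include two different letters, or a letter and $y$. This exposes a pair of rank at least 2 for everyone.

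*No agent has rank 7.* Suppose that $X_a$ contains $BCx$. Then $Bx$ and $Cx$ are exposed. So $b$ holds $AC$ or $By$, and $c$ holds $AB$ or $Cy$. At most one $B$, one $C$ and one $y$ are available, so $b$ holds $AC$ and $c$ holds $AB$. Only $y$ remains. If $b$ does not hold it, then $By$ is exposed while $b$ has rank 5. If $b$ holds it, then $Cy$ is exposed while $c$ has rank 5. Both are impossible.

*The bundle containing $y$ is a pair.* Say $y\in X_a$, so that $b$ and $c$ have rank at most 5. If $|X_a|\ge3$, then $X_a$ contains no $B$ or $C$. It therefore contains at least two of $A_1,A_2,x$, and $Ay$ is exposed. Now $b$ needs $Bx$ or $AC$, and $c$ needs $Cx$ or $AB$. Each of them thus needs one of $A_1,A_2,x$, but at most one is left.

*A fact about the other six goods.* Suppose that $b$ and $c$ share goods of types $L,L,L',L',L'',x$, where $L,L',L''$ are distinct letters. We claim that $Lx$ or $L'L''$ is exposed.

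If one of these pairs forms a whole bundle, the other is exposed. So if neither is exposed, $x$ is separated from both $L$'s, and $L''$ from both $L'$'s. The split is then $L'L'x\mid LLL''$ or $L''x\mid LLL'L'$. In both cases $x$ is held with a single letter, while the other two letters form an exposed pair. Every agent ranks that pair higher than the bundle containing $x$, by 5 against 4 or by 2 against 1. This proves the claim.

*The partner of $y$.* If $X_a=xy$, then $a$ has rank 1 and two different letters are exposed elsewhere. If $X_a=By$, then $a$ has rank 3 and the claim exposes $Ax$ or $BC$. The case $Cy$ is symmetric. Hence $X_a=Ay$.

Apply the claim with $(L,L',L'')=(B,C,A)$ and with $(C,B,A)$. It shows that $b$ holds $Bx$ or $AC$, and that $c$ holds $Cx$ or $AB$. Only one $x$ and one $A$ are available, so by symmetry we may assume that $b$ holds $Bx$ and $c$ holds $AB$.

Agent $b$ now has rank 4. So $AC$ is not exposed, and $c$ holds no $C$. Thus $X_b=BCCx$. Dropping one $C$ leaves a set of rank 7 for $a$, who has rank 6. This is a contradiction. ∎

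### B.3 Proof of Lemma 3.5

The rank of a bundle will mean the rank of its core part.

**Lemma B.2 (From Ranks to Values).** *If $\mathrm{rk}_i(Y')>\mathrm{rk}_i(Y)$, then $h_i(Y)\ge h_i(Y')+1$, except possibly in two cases:*

- **(E1)** *$i=a$, the core part of $Y$ has support $ABx$, $Y$ contains a pool good, and $Y'$ has rank 5;*
- **(E2)** *$i=c$, the core part of $Y'$ is $Z$, and $Y$ has rank 5 or 6.*

*Proof.* Set aside, for $a$, the bundles with support $ABx$ and a pool good. Set aside, for $c$, the bundles with core part $Z$. By (2) and the table of ranks, all remaining values of $h_i$ lie in these ranges.

| Rank | 7 | 6 | 5 | 4 | 3 | 2 | 1 |
|---|---|---|---|---|---|---|---|
| $h_i$ | 0 | $[1,3]$ | $[4,8]$ | $[9,18]$ | $[19,20]$ | $[21,26]$ | $\ge27$ |

Indeed, the correction for $a$ subtracts at most 5, and affects only the supports $Ax$ and $AB$ and supports of rank 1. The correction for $c$ adds at most 4, and affects only $\{A_1,B_1\}$ and sets of rank 1. Consecutive ranges are at distance at least 1.

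The bundles set aside for $a$ have rank 4 and $h_a\in[4,9]$, so they can conflict only with rank 5. Those set aside for $c$ have rank 7 and $h_c\in[2,4]$, so they can conflict only with ranks 5 and 6. ∎

Now let $(Y_a,Y_b,Y_c)$ be $(\varepsilon/50)$-EFX, with core parts $X_a,X_b,X_c$. In terms of deficits,

$$h_i(Y_i)\le h_i(Y_j\setminus\{g\})+2\varepsilon\qquad\text{for all }i,j\text{ and }g\in Y_j.\tag{7}$$

Call $(i,j,g)$ a *rank violation* if $\mathrm{rk}_i(Y_j\setminus\{g\})>\mathrm{rk}_i(Y_i)$. Since $2\varepsilon<1$, every rank violation falls under (E1) or (E2). Lem. B.1 supplies one in which $g$ is a core good.

*That violation is not of kind (E2).* Otherwise $X_j=Z\cup\{g\}$ for some $j\in\{a,b\}$. Let $j'$ be the other member of $\{a,b\}$. Neither $c$ nor $j'$ holds $x$, so both have rank at most 6, and (E1) cannot apply to $j'$. There are three cases.

- If $g$ is $A_2$ or $B_2$, drop its twin. This leaves a triple other than $Z$ that has rank 7 for $c$.
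- If $g$ has type $C$, drop the good bearing the letter of $j'$. This leaves a triple of rank 7 for $j'$.
- If $g=y$, drop $x$. This leaves a triple of rank 6 for $j'$, who holds neither $x$ nor $y$ and so has rank at most 5.

Each case gives a rank violation outside (E1) and (E2), which is impossible.

*The core is forced.* The violation is therefore of kind (E1). So $X_a$ has support $ABx$, and $S=Y_a\cap R$ is nonempty. Dropping a pool good from $Y_a$ leaves a bundle of rank 7 for $c$ and rank 4 for $b$.

Agent $c$ does not hold $x$, so she has a rank violation, which must be of kind (E2). Hence $X_a=Z$, and $c$ has rank 5 or 6, which means that she holds $AB$ or $Cy$. Agent $b$ can have no rank violation, so she holds $AC$ or $By$.

The core goods outside $Z$ are $A_2,B_2,C_1,C_2,y$. The only compatible choice gives $AC$ to $b$ and $Cy$ to $c$. If $c$ also held $B_2$, then dropping her $C$ would leave $By$, which has rank 6 for $b$ against her own rank 5. Thus $b$ holds $B_2$, and the core is divided as claimed.

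*The pool part is a solution.* Apply (7) to $a$ and the bundle $Y_b\setminus\{A_2\}$. This gives $9-5f_\Theta(S)\le4+2\varepsilon$, so $f_\Theta(S)\ge1-\eta$.

Next apply (7) to $c$ and the bundle $Y_a$ with one pool good removed. This gives $3\le4-2(|S|-1)/m+2\varepsilon$. Since $m\ge3/\varepsilon$,

$$|S|\le\tfrac m2+\varepsilon m+1\le(\tfrac12+\eta)m.\qquad∎$$

### B.4 Proof of Corollary 3.6

We replicate an agent, an idea also used by Akrami et al. (2026). Add $n-3$ new goods that are worthless to $a$ and $c$. Replace $b$ by $n-2$ copies, each with valuation

$$\tfrac13v_b\big(Y\cap(G\cup R)\big)+\tfrac23\,\mathbf 1[Y\text{ contains a new good}].$$

Both valuation classes are preserved. Give each new good to a different copy, and divide the old goods as in (3) with $S=\Theta$. This allocation is EFX.

Conversely, take any $(\varepsilon/150)$-EFX allocation. Some copy holds no new good and has value at most $\frac13$. Therefore every bundle containing a new good is a singleton.

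The other three agents hold all the old goods, and one of them holds at least three core goods. By (2), each core good alone is worth at least $0.3$ to $a$ and to $c$. So neither $a$ nor $c$ holds one of the new singletons, which they value at zero. The old goods are thus divided among $a$, $c$ and one copy of $b$. That division is $(\varepsilon/50)$-EFX for (2), and Thm. 3.1 applies. ∎

## C The Upper Bounds

Suppose that for each agent, the errors $\hat v_i(S)-v_i(S)$ over all bundles lie in one interval of length $\varepsilon/2$. Then an exact EFX solution is $(\varepsilon/2)$-EFX under $\hat v$. Exhaustive search finds some solution with that property, and any such solution is ε-EFX under $v$. The same holds for EF. It therefore suffices to construct these estimates.

### C.1 Proof of Proposition 3.7

Let $j=\lfloor\varepsilon q/32\rfloor$. Fix an agent with valuation $v$ and a set $S$ with $|S|\ge q/4$.

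Add the goods of $S$ in random order. By submodularity the expected marginal values are nonincreasing, and they sum to at most 1. So deleting $j$ random goods from $S$ loses at most $j/|S|\le\varepsilon/8$ in expectation. By Markov's inequality, at least

$$\tfrac12\binom{|S|}{j}\ \ge\ K:=\tfrac12(8/\varepsilon)^j$$

subsets of $S$ have value at least $v(S)-\varepsilon/4$.

Let $\mathcal Q$ consist of all sets of size below $q/4$, together with $\lceil2^q(q+\ln(6n))/K\rceil$ independent uniformly random sets. It misses those subsets of $S$ with probability at most $e^{-q}/(6n)$. By a union bound, with probability at least $5/6$ it contains such a subset for every agent and every $S$.

Estimate every agent's value for every set in $\mathcal Q$ to within $\varepsilon/8$. By Hoeffding's inequality, $O(\varepsilon^{-2}\log(n|\mathcal Q|))$ observations per value suffice with overall probability $5/6$. Define $\hat v_i(S)$ as the largest estimate among the members of $\mathcal Q$ contained in $S$. All errors then lie in $[-3\varepsilon/8,\varepsilon/8]$.

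There are at most $2^{H(1/4)q}\le2^{0.82q}$ small sets, and $K\ge\frac{\varepsilon}{16}(8/\varepsilon)^{\varepsilon q/32}$. Since $\frac\varepsilon{32}\log_2\frac8\varepsilon\le\frac3{32}$, the total is within the stated bound. ∎

### C.2 Proof of Proposition 3.8

Let $\ell=\lceil\sqrt q\ln(16/\varepsilon)\rceil$. If $\ell\ge q$, estimate every bundle directly. Otherwise let $\mathcal T_\ell$ be the Chebyshev polynomial of degree $\ell$, and put

$$p(z)=1-\mathcal T_\ell\Big(\frac{q+1-2z}{q-1}\Big)\Big/\mathcal T_\ell\Big(\frac{q+1}{q-1}\Big).$$

The denominator is at least $\frac12\big(\frac{\sqrt q+1}{\sqrt q-1}\big)^\ell\ge\frac12e^{2\ell/\sqrt q}$. Hence $p(0)=0$ and $|p(z)-1|\le\varepsilon/8$ on $[1,q]$. Taking finite differences at 0 gives $p(z)=\sum_{j=1}^{\ell}c_j\binom zj$ with $|c_j|\le2^{j+1}$.

Let $w(u)$ be the weight of a universe element $u$, and let $n_u(S)$ count the goods of $S$ that cover it. Then $\sum_uw(u)\,p(n_u(S))$ is within $\varepsilon/8$ of $v(S)$. Moreover,

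$$\sum_uw(u)\,p(n_u(S))=\sum_{\substack{J\subseteq S\\1\le|J|\le\ell}}c_{|J|}\sum_{\emptyset\ne I\subseteq J}(-1)^{|I|+1}v(I),$$

because the inner sum is the weight covered by every good of $J$, by inclusion–exclusion.

The absolute values of the coefficients on the right total at most $2(4q)^\ell$. Estimate each of the at most $q^\ell$ values $v(I)$ to within $\varepsilon/(16(4q)^\ell)$. This determines every $v(S)$ to within $\varepsilon/4$. Hoeffding's inequality and a union bound over agents and sets give the stated number of observations. ∎
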